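\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage[ruled,noline]{algorithm2e}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\walk}{\textsc{Walk}}
\newcommand{\mergeop}{\textsc{Merge}}
\newcommand{\onlinemerge}{\textsc{OnlineMerge}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\LARGE\bf Online Rounding of Budgeted Repeated Matchings\\
with $\alpha$-Small Weights Has Optimal Loss $\Theta(\alpha^{2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online budgeted repeated matching, a batch of jobs arrives in every time slot and is matched to servers whose capacities may never be exceeded. We determine the order of what an online algorithm loses because jobs cannot be split, when each weight is at most a known fraction $\alpha$ of its server's capacity and the adversary is oblivious. A randomized algorithm rounds any feasible sequence of fractional matchings online, respects all capacities, and selects every edge with probability at least $1-84\alpha^{2/3}$ times its fractional value, for any number of servers and slots. Rounding the slots independently loses order $\sqrt{\alpha}$. We prove that the exponent $2/3$ is optimal, although the loss is nearly linear in $\alpha$ when jobs arrive one at a time. We also settle the instances in which each slot has a maximum-weight fractional matching that loads the servers in proportion to their capacities, a class that contains parallel servers. As $\alpha\to0$, their optimal competitive ratio is $1-\Theta(\alpha^{2/3})$ with randomization and $1-\Theta(\sqrt\alpha)$ without it.
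\end{abstract}

\section{Introduction}

We study the online budgeted repeated matching (OBRM) problem of Jalal, Vaze and Bhaskar \cite{JVB}. There are $n$ servers with capacities $C_1,\dots,C_n$. In slot $t$, a weighted bipartite graph $G(t)$ between the servers and a new batch of jobs is revealed, and a matching of $G(t)$ must be chosen at once. The total weight that server $i$ receives may not exceed $C_i$. The goal is to collect as much weight as possible, and the competitive ratio compares this weight with the offline optimum in the worst case.

The difficulty of OBRM depends on a bound $\alpha$ on the ratio of an edge weight to the capacity of its server. For small $\alpha$, it is common to design an algorithm that may split jobs, and then to round its decisions. The standard rounding draws an independent random matching in each slot and discards jobs to stay within capacity. Loads then fluctuate like random walks, and a fraction of order $\sqrt\alpha$ is lost. On the other hand, \cite{JVB} shows that for parallel (identical) servers, load balancing loses only $2\alpha$. This leaves a basic question. \emph{How much does an online algorithm have to lose because it must pick whole matchings and respect strict capacities?} We show that the answer is neither $\alpha$ nor $\sqrt\alpha$, but $\alpha^{2/3}$.

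The question arises in each of the following settings.

\noindent{\bf $\mathsf{adwords}$ with multiple slots}: Each page view requires a matching of advertisers to positions on the page \cite{BJN}. A forecast or a pacing rule may prescribe how often each advertiser should get each position. The platform must follow this prescription without overspending any budget.

\noindent{\bf Generalized assignment}: In the generalized assignment problem (GAP), the value of an edge is unrelated to its weight. Extending their approach to more general online GAP instances is the direction proposed in \cite{JVB}. A rounding that nearly preserves the probability of every edge handles all values at once.

\noindent{\bf Scheduling and caching}: Identical servers are rarely parallel, since a job can run only where its data is stored. If the system is symmetric, an online algorithm that may split jobs is still optimal. The competitive ratio is then decided entirely by the rounding.

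\subsection{Contributions}
Throughout, $\alpha$ is known, and the input does not depend on the random choices of the algorithm.
\begin{itemize}
\item We round any feasible sequence of fractional matchings online, so that capacities hold with probability one and each edge keeps at least a $1-84\alpha^{2/3}$ share of its fractional value (Theorem~\ref{thm:strict}). The bound does not depend on the number of servers, jobs or slots. Every guarantee of a fractional online algorithm, for arbitrary nonnegative edge values, thus carries over up to this factor.

\item This follows from a trade-off that holds over any horizon. If a server may exceed its fractional load by the weight of $\Lambda$ largest jobs, then a loss of $O(1/\Lambda^2)$ suffices (Theorem~\ref{thm:tradeoff}). This order is optimal (Remark~\ref{rem:tradeoff}).

\item Every online algorithm loses $\Omega(\alpha^{2/3})$ as $\alpha\to0$, even against the integral offline optimum and with a known input distribution (Theorem~\ref{thm:lower}). The hard instances have equal capacities, and each job has at most two eligible servers, with the same weight on both. With at most $s$ jobs per slot, the optimal rounding loss is $\min\{\alpha\sqrt s,\alpha^{2/3}\}$ up to a factor $O(\log(2/\alpha))$ (Theorem~\ref{thm:few}). Rounding is therefore polynomially more costly for OBRM than for single-job $\mathsf{adwords}$.

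\item For \emph{balanced} instances (Definition~\ref{def:balanced}), which include parallel servers, the optimal competitive ratio is $1-\Theta(\alpha^{2/3})$ for randomized algorithms and $1-\Theta(\sqrt\alpha)$ for deterministic ones, as $\alpha\to0$ (Corollary~\ref{cor:balanced}).
\end{itemize}
We have not optimized constants, so the gain over $\sqrt\alpha$ is asymptotic. Our results do not improve the known ratios for weights comparable to the capacities.

\subsection{Related Work and Comparison}
For OBRM, \cite{JVB} obtains competitive ratio $1/3$ deterministically for $\alpha=1/2$, ratio $1/6$ with randomization for $\alpha=1$, and ratio $1-2\alpha$ for parallel servers. Further bounds for large weights appear in \cite{BJV,MSZ}. Over all instances with small weights, the optimal ratio tends to $1-1/e$, and direct algorithms attain this limit without rounding \cite{MSVV,BJN,DHKMY}. Stronger guarantees are known with few stages or with predictions, and these are derived for fractional allocations \cite{FN,LMP}.

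The best general rounding guarantee that we know for OBRM is $1-\sqrt\alpha$. It is obtained by sampling each matching independently and applying the admission rule that Alaei, Hajiaghayi and Liaghat designed for stochastic online GAP \cite{AHL}. Naor, Srinivasan and Wajc \cite{NSW} formulated online rounding with per-edge guarantees as a problem in its own right. They obtain constant ratios for unit weights and one arrival at a time.

Offline rounding is much cheaper. With one job per slot, each server loses at most one job \cite{ST}. For matchings, a logarithmic loss per constraint is achieved in \cite{Fair}, and necklace splitting is used for rounding in \cite{HST}. We use necklace splitting only to bound the offline optimum of our hard instances.

Our algorithm combines ideas from two lines of work. Merging matchings in pairs, while breaking long alternating paths, is due to Arora, Frieze and Kaplan \cite{AFK} and was developed by Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. Rounding one binary digit at a time is classical \cite{LSV}. In \cite{AFK,CVZ} the merging decisions use fresh coins. We make them by online vector balancing \cite{ALS,LSS,KRR}. From Liu, Sah and Sawhney \cite{LSS} we take the use of a stationary walk that may skip a vector, and the passing of skipped vectors to another walk. Metropolis walks with a compactly supported product density are used for vector balancing by Altschuler and Tikhomirov \cite{AT}, and we do not claim Lemma~\ref{lem:walk} as new.

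The maximum-norm bounds of \cite{ALS,LSS,KRR} grow with the number of vectors. The new step in our algorithm is that a skipped piece of a path is cut into shorter pieces before it is tried again. Both the loss and the excess load then form geometric series, and no logarithm remains. The matching lower bound is also new. It has to handle algorithms that choose where to cut after seeing the whole batch.

\section{Problem Definition}
Let $I$ be the set of $n$ servers. In slot $t\in\{1,\dots,T\}$, the graph $G(t)=(I\cup J(t),E(t))$ is revealed, where $J(t)$ is a set of new jobs. The weights are \emph{$\alpha$-small}: $0\le w(i,j)\le\alpha C_i$ for all edges, where $0<\alpha\le1$. For a vector $y$ on $E(t)$, let $w_i(y)=\sum_j w(i,j)y(i,j)$ be its load on server $i$. For an edge set $F$ with indicator vector $\one_F$, we write $w_i(F)=w_i(\one_F)$. An \emph{allocation} is a sequence of matchings $M(t)\subseteq E(t)$ with $\sum_t w_i(M(t))\le C_i$ for all $i$. The largest total weight of an allocation is $\OPT$. The \emph{competitive ratio} of an online algorithm on a class of instances is the infimum, over that class, of its expected weight divided by $\OPT$.

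A \emph{plan} is a sequence of fractional matchings $x(t)$ of $G(t)$, that is, nonnegative vectors whose sum at each vertex is at most one. We write $x_e$ for the entry of edge $e$. Each $x(t)$ is a convex combination of at most $|E(t)|+1$ matchings. The plan is \emph{feasible} if $\sum_t w_i(x(t))\le C_i$ for all $i$.

A \emph{rounding algorithm} receives a feasible plan one slot at a time. After seeing $G(t)$ and $x(t)$ it outputs $M(t)$, and these matchings must form an allocation with probability one. It has \emph{loss} at most $\delta$ if
\[
\Prob[e\in M(t)]\ge(1-\delta)x_e\qquad\text{for all $t$ and } e\in E(t),
\]
for every instance and feasible plan fixed in advance. Our algorithms do not need to know $T$.

\begin{definition}\label{def:balanced}
An instance is \emph{balanced} if every $G(t)$ has a maximum-weight fractional matching $x(t)$ for which $w_i(x(t))/C_i$ is the same for all servers $i$.
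\end{definition}

For example, suppose that capacities are equal and that the weight-preserving automorphisms of each $G(t)$ act transitively on the servers. Averaging a maximum-weight matching over the automorphisms shows that the instance is balanced. Parallel servers are a special case.

\begin{lemma}\label{lem:plan}
For a balanced instance, a feasible plan of total weight at least $\OPT$ can be computed online and deterministically.
\end{lemma}
\begin{IEEEproof}
In each slot, find the vector $x(t)$ of Definition~\ref{def:balanced} by linear programming. If the servers ever reach their capacities, they all do so in the same slot. Scale that slot's vector so that they are exactly full, and use zero afterwards. The total weight is then either $\sum_iC_i$ or the sum of the maximum matching weights of all slots. Both quantities are at least $\OPT$.
\end{IEEEproof}

\section{Algorithms}
\begin{exmp}\label{ex:ring}
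Place an even number $n$ of servers at positions $1,\dots,n$ on a ring. For $p=1,\dots,n$, job $p$ can go to the servers at positions $p$ and $p+1$ (modulo $n$). It has weight $3$ if $p$ is odd and weight $1$ if $p$ is even. Putting $1/2$ on every edge serves all jobs and gives each server load $2$.

The graph is a single cycle, so there are only two ways to serve all jobs. To correct the loads of different servers separately, an algorithm must cut the cycle, and each cut wastes a job. Informally, pieces of length $\ell$ waste a $1/\ell$ fraction of the jobs, and they let us keep each load within about $\sqrt\ell$ jobs of the plan. The total loss $1/\ell+\alpha\sqrt\ell$ has minimum of order $\alpha^{2/3}$. Sections~\ref{sec:rand} and~\ref{sec:lower} prove that this estimate is correct.
\end{exmp}

\subsection{Deterministic Algorithm for Small Edge Weights}
We first settle the deterministic case, which serves as a baseline. Let $\alpha\le1/4$ and $\gamma=\sqrt\alpha$. The algorithm picks tentative matchings $\widetilde M(t)$ and keeps track of
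\begin{align*}
L_i(t)&=\sum_{t'\le t}w_i(\widetilde M(t')),\\
z_i(t)&=L_i(t)-(1-\gamma)\sum_{t'\le t}w_i(x(t')).
\end{align*}
In slot $t$, it chooses $\widetilde M(t)$ to maximize
\[
H(t)=\sum_{i}\Big(L_i(t)-\frac{z_i(t)^2}{2\gamma C_i}\Big).
\]
This is a maximum-weight matching problem, since each server gets at most one edge. The output $M(t)$ consists of the edges of $\widetilde M(t)$ that still fit on their servers.

\begin{theorem}\label{thm:det}
For $\alpha\le1/4$ and any feasible plan, this algorithm collects at least $1-\frac32\sqrt\alpha$ times the weight of the plan.
\end{theorem}
\begin{IEEEproof}
A random matching with marginals $(1-\gamma)x(t)$ gives server $i$ a load with mean $\mu_i=(1-\gamma)w_i(x(t))$ and variance at most $\alpha C_i\mu_i$. It would raise $H$ by at least $(1-\gamma/2)\sum_i\mu_i$ in expectation, and the maximizer does no worse. Hence $H(T)$ is at least $(1-\gamma/2)(1-\gamma)$ times the weight of the plan.

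A server that ever refuses an edge has load above $(1-\alpha)C_i$. So the true load of server $i$ falls short of $L_i(T)$ by at most
\[
\big(L_i(T)-(1-\alpha)C_i\big)^+\le\Big(z_i(T)-\frac{\gamma C_i}{2}\Big)^+\le\frac{z_i(T)^2}{2\gamma C_i}.
\]
The first step uses feasibility of the plan and $\alpha\le\gamma/2$. The second uses $(z-c)^+\le z^2/(4c)$ for $c>0$. The collected weight is thus at least $H(T)$.
\end{IEEEproof}

\begin{exmp}\label{ex:det}
The order $\sqrt\alpha$ is tight, by a pairing argument of the kind used for the carpool problem \cite{AANRSW}. Let $T=2\lceil1/\alpha\rceil$, and take $n=2^T$ servers of capacity $T/2$. In each slot the servers are split into pairs, and each pair shares one job of weight $1$. Such an instance is balanced. In each pair, label one server $+1$ and the other $-1$, so that the server labelled $-1$ did not get the job. Against a deterministic algorithm, we can always pair servers with identical label histories. In the end, every sequence in $\{\pm1\}^T$ is the history of exactly one server.

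A server whose labels sum to $S$ has unused capacity at least $(-S)^+/2$. For uniformly random signs $\E|S|=\Omega(\sqrt T)$, so a fraction $\Omega(\sqrt\alpha)$ of the capacity is unused. The pairs form a $T$-regular multigraph on the servers, and an Eulerian orientation of it fills every server exactly. Hence $\OPT=nT/2$, and the competitive ratio is $1-\Omega(\sqrt\alpha)$.
\end{exmp}

\subsection{Randomized Algorithm for Small Edge Weights}\label{sec:rand}
We describe two subroutines, \walk{} and \mergeop{}, and then the algorithm \onlinemerge{}. Fix an integer $m\ge0$, and for $b\ge1$ let
\[
r_b=m+\lceil b/2\rceil .
\]

\subsubsection{\walk}
A walk of \emph{radius} $R$ keeps a state $z\in\mathbb R^n$. Its initial state is drawn from the probability density
\[
f(z)=\prod_{i=1}^n\psi(z_i)^2,\qquad \psi(u)=\sqrt{\tfrac{3}{2R^3}}\,(R-|u|)^+ .
\]
Given a vector $v$, the walk draws a uniform sign $\epsilon\in\{\pm1\}$. With probability $\min\{1,f(z+\epsilon v)/f(z)\}$ it returns $\sigma=\epsilon$, and otherwise it returns $\sigma=0$. Its new state is $z+\sigma v$.

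\begin{lemma}\label{lem:walk}
With probability one, the state stays in $[-R,R]^n$. If the input vectors are fixed in advance, then the answer $\sigma$ to each input $v$ satisfies
\[
\Prob[\sigma=1]=\Prob[\sigma=-1],\qquad \Prob[\sigma=0]\le\sqrt3\,\|v\|_2/R .
\]
\end{lemma}
\begin{IEEEproof}
A move to a point where $f=0$ is never accepted, which gives the first claim. Suppose that the state has density $f$. The probability flow from $z$ to $z+v$ is $\frac12\min\{f(z),f(z+v)\}$, and so is the flow back. Hence the next state again has density $f$, and by induction every state does. It follows that
\[
\Prob[\sigma=1]=\Prob[\sigma=-1]=\tfrac12\int\min\{f(z),f(z+v)\}\,dz .
\]
We have $\int\psi^2=1$ and $\int(\psi')^2=3/R^2$. Therefore
\begin{align*}
a_i&:=\int\psi(u)\psi(u+v_i)\,du\\
&=1-\tfrac12\|\psi-\psi(\cdot+v_i)\|_{L^2}^2\ \ge\ 1-\frac{3v_i^2}{2R^2},
\end{align*}
and $0\le a_i\le1$. Put $F=\sqrt f$ and $F_v=F(\cdot+v)$. Then
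\[
\|F-F_v\|_{L^2}^2=2\Big(1-\prod_i a_i\Big)\le2\sum_i(1-a_i)\le\frac{3\|v\|_2^2}{R^2}.
\]
By Cauchy--Schwarz and $\|F+F_v\|_{L^2}\le2$, we conclude that $\Prob[\sigma=0]=\frac12\int|F^2-F_v^2|\le\|F-F_v\|_{L^2}$.
\end{IEEEproof}

\subsubsection{\mergeop}
For every \emph{level} $b\ge1$ and \emph{stage} $r\in\{1,\dots,r_b\}$, we keep one walk of radius $14\cdot2^r$, with state $z^{b,r}$. It is created when first needed and is \emph{never reset}, so it carries information from slot to slot.

Algorithm~\ref{alg:merge} combines two matchings $M,M'$ of the same slot. Their symmetric difference consists of disjoint alternating paths and cycles, which the algorithm cuts into \emph{pieces}. For a piece $P$, define $v_P\in\mathbb R^n$ by
\[
(v_P)_i=\frac{w_i(P\cap M)-w_i(P\cap M')}{\alpha C_i}\in[-1,1].
\]
Edges in the set $Q$ are called \emph{pending}. Each walk has its own independent source of randomness, and so do the offsets $\theta$ of each pair $(b,r)$. All orderings and pairings follow fixed deterministic rules.

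\begin{algorithm}[h]
\caption{\mergeop$(b,M,M')$}\label{alg:merge}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Level $b$, matchings $M,M'$ of $G(t)$}
\Output{Matching $M''\subseteq M\cup M'$}
$M''\leftarrow M\cap M'$, \ $Q\leftarrow M\triangle M'$\;
\For{$r=r_b,r_b-1,\dots,1$}{
 \For{each component of $Q$}{
  number its edges $1,2,\dots$ along the path or cycle\;
  draw $\theta$ uniformly from $\{1,\dots,4^r\}$\;
  \emph{discard} from $Q$ its edges numbered $\theta$ modulo $4^r$\;
 }
 \For{each component (piece) $P$ of $Q$}{
  $\sigma\leftarrow$ answer of walk $(b,r)$ to $v_P$\;
  \lIf{$\sigma=1$}{add $P\cap M$ to $M''$}
  \lIf{$\sigma=-1$}{add $P\cap M'$ to $M''$}
  \lIf{$\sigma\ne0$}{$Q\leftarrow Q\setminus P$}
 }
}
\emph{discard} all edges left in $Q$ (this is stage $0$)\;
\Return{$M''$}
\end{algorithm}

\begin{lemma}\label{lem:matching}
The output $M''$ of \mergeop{} is a matching.
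\end{lemma}
\begin{IEEEproof}
An edge of $M\cap M'$ meets no other edge of $M\cup M'$. Of two adjacent edges of $M\triangle M'$, one is in $M$ and the other is in $M'$. Consider the first moment at which one of them stops being pending. Either that edge is discarded, or both edges lie in the same piece and exactly one of them enters $M''$.
\end{IEEEproof}

\subsubsection{\onlinemerge}
Algorithm~\ref{alg:main} writes $x(t)$ as a combination of matchings and adds up the coefficients in binary. A matching in the list $\mL_b$ has coefficient $2^{-b}$, and each carry is a call to \mergeop.

\begin{algorithm}[h]
\caption{\onlinemerge}\label{alg:main}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Integer $m\ge0$, graphs $G(t)$, plan $x(t)$}
\Output{Matchings $M(t)$}
\For{$t\leftarrow1$ \KwTo $T$}{
 write $x(t)=\sum_h\lambda_h\one_{N_h}$ with matchings $N_h$, $\lambda_h>0$ and $\sum_h\lambda_h=1$\;
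 take the least $B$ with $2^{-B}\le\frac23\,4^{-m}\min_h\lambda_h$\;
 round each $\lambda_h$ down to a multiple of $2^{-B}$, and give the remainder to the empty matching\;
 for $0\le b\le B$, let $\mL_b$ list the matchings whose coefficient has $2^{-b}$ in its binary expansion\;
 \For{$b=B,B-1,\dots,1$}{
  split $\mL_b$ into pairs, and empty it\;
  for each pair $(M,M')$, append \mergeop$(b,M,M')$ to $\mL_{b-1}$\;
 }
 output the only matching in $\mL_0$ as $M(t)$\;
}
\end{algorithm}

Processing a level preserves the identity $\sum_b2^{-b}|\mL_b|=1$. Hence $|\mL_b|$ is even when level $b\ge1$ is processed, and $|\mL_0|=1$ at the end. Every list has $O(|E(t)|+1)$ members. For rational input, a slot therefore takes a number of arithmetic operations and uniform samples from $[0,1]$ that is polynomial in $m$ and the size of the slot's input.

\begin{theorem}\label{thm:tradeoff}
Fix an instance with $\alpha$-small weights and a plan, not necessarily feasible. The matchings of \onlinemerge{} satisfy the following.
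\begin{enumerate}
\item[(a)] $\Prob[e\in M(t)]\ge(1-2\cdot4^{-m})x_e$ for all $t$ and $e\in E(t)$.
\item[(b)] With probability one, for all $i$ and all $t_1\le t_2$,
\[
\sum_{t=t_1}^{t_2}\big(w_i(M(t))-w_i(x(t))\big)\le168\cdot2^m\alpha C_i .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use Lemmas~\ref{lem:marginal} and~\ref{lem:load} below. Fix a slot $t$. Let $y^b$ be the vector $\sum_{c}2^{-c}\sum_{N\in\mL_c}\one_N$ just before level $b$ is processed, and let $y^0=\one_{M(t)}$. By the choice of $B$,
\[
(1-\tfrac23\,4^{-m})\,x(t)\le y^B\le x(t).
\]
A merge at level $b$ adds $2^{-b}(2\cdot\one_{M''}-\one_M-\one_{M'})$ to this vector.

Lemma~\ref{lem:marginal} gives $\E y^{b-1}\ge(1-2\cdot4^{-r_b})\E y^b$ in every coordinate. Since $\sum_{b\ge1}2\cdot4^{-r_b}=\frac43\,4^{-m}$, part (a) follows.

For (b), sum Lemma~\ref{lem:load} over all merges in slots $t_1,\dots,t_2$, with factor $2^{-b}$ at level $b$. The changes of each $z_i^{b,r}$ telescope, and their total is at most $28\cdot2^r$ by Lemma~\ref{lem:walk}. As $y^B\le x(t)$ in every slot, the left side of (b) is at most
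\[
\alpha C_i\sum_{b\ge1}2^{-b}\sum_{r=1}^{r_b}28\cdot2^r
\le56\cdot2^m\alpha C_i\sum_{b\ge1}2^{-\lfloor b/2\rfloor}.
\]
The last sum equals $3$.
\end{IEEEproof}

\begin{lemma}\label{lem:marginal}
Condition on the randomness of all levels above $b$. This fixes all pairs $(M,M')$ merged at level $b$, in all slots. For each such pair and each edge $e$,
\[
\Prob[e\in M'']\ge(1-2\cdot4^{-r_b})\,\frac{\one_M(e)+\one_{M'}(e)}{2}.
\]
\end{lemma}
\begin{IEEEproof}
Information passes only from higher to lower levels, and within a level only from higher to lower stages. This is also true across slots, because the plan is fixed and the state of a walk is read only by its own stage. The first claim follows. For the same reason, if we also condition on the randomness of the stages above $r$ at level $b$, and on the offsets of stage $r$, then the whole input sequence of walk $(b,r)$ is fixed. The randomness of that walk is independent of the conditioning, so Lemma~\ref{lem:walk} applies to it.

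After the discards of stage $r$, a run of consecutively numbered pending edges has at most $4^r-1$ edges. A piece consists of at most two runs, since the first and last runs of a cycle may join. It thus has at most $2\cdot4^r-2$ edges and contains at most $4^r$ servers. So $\|v_P\|_2\le2^r$. Under the conditioning above, the answers $1$ and $-1$ are equally likely, and the answer $0$ has probability at most $\sqrt3/14<1/8$.

The inequality is clear unless $e\in M\triangle M'$. Such an edge is pending at the start of stage $r$ with probability at most $8^{-(r_b-r)}$. If it is, then it is discarded in that stage with probability $4^{-r}$. Both statements include $r=0$. Hence
\[
\Prob[e\text{ is discarded}]\le\sum_{r=0}^{r_b}8^{-(r_b-r)}4^{-r}\le2\cdot4^{-r_b}.
\]
If $e$ is never discarded, its piece gets a nonzero answer in some stage. In each stage the two nonzero answers are equally likely, and exactly one of them puts $e$ in $M''$. So $\Prob[e\in M'']=\frac12(1-\Prob[e\text{ is discarded}])$.
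\end{IEEEproof}

\begin{lemma}\label{lem:load}
Let $\Delta z^{b,r}$ be the change of $z^{b,r}$ during a call to \mergeop$(b,M,M')$. For every server $i$,
\[
2w_i(M'')-w_i(M)-w_i(M')\le\alpha C_i\sum_{r=1}^{r_b}\Delta z^{b,r}_i .
\]
\end{lemma}
\begin{IEEEproof}
Edges of $M\cap M'$ contribute zero to the left side, and discarded edges contribute at most zero. Every other edge of $M\cup M'$ lies in exactly one piece $P$ with an answer $\sigma\ne0$. Such a piece contributes $\alpha C_i\,\sigma\,(v_P)_i$ to both sides. An answer $0$ does not change the state.
\end{IEEEproof}

To respect the capacities, we reserve room for the additive term in Theorem~\ref{thm:tradeoff}(b).

\begin{theorem}\label{thm:strict}
For $\alpha$-small weights, there is a randomized rounding algorithm with loss at most $84\alpha^{2/3}$.
\end{theorem}
\begin{IEEEproof}
We may assume $84\alpha^{2/3}<1$, so that $\alpha^{1/3}<1/5$. Choose $m\ge0$ with $u:=2^m\alpha^{1/3}\in[\frac15,\frac25)$. Then $\beta:=168\cdot2^m\alpha=168u\alpha^{2/3}<1$. Run \onlinemerge{} on the plan $(1-\beta)x$. By Theorem~\ref{thm:tradeoff}(b), server $i$ gets load at most $(1-\beta)C_i+\beta C_i=C_i$. By part (a), the loss is at most
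\[
\beta+2\cdot4^{-m}=(168u+2/u^2)\,\alpha^{2/3}.
\]
The function in parentheses is convex, and it is below $84$ at $u=1/5$ and at $u=2/5$.
\end{IEEEproof}

\begin{corollary}\label{cor:gap}
Let the weights be $\alpha$-small, and give the edges arbitrary nonnegative values. Any online algorithm that produces a feasible plan can be turned into one that produces an allocation with at least $1-84\alpha^{2/3}$ times its expected value. This holds for every fixed input, and hence for every input distribution.
\end{corollary}
\begin{IEEEproof}
Simulate the fractional algorithm without showing it the rounded matchings. Condition on its randomness, and apply Theorem~\ref{thm:strict} and linearity of expectation.
\end{IEEEproof}

\begin{remark}
Suppose that each server has $q$ resources, and that each job uses at most an $\alpha$ fraction of each. Give $v_P$ one coordinate per server and resource, and multiply all radii by $\sqrt q$. The same proof then gives loss at most $84(\alpha\sqrt q)^{2/3}$.
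\end{remark}

\subsection{Tightness of the Randomized Algorithm}\label{sec:lower}
Fix integers $D\ge2$ and $T\ge D^3$. Take $n=16D^2$ servers of capacity $2T$, grouped into pairs $\{a^+,a^-\}$ for $a=1,\dots,n/2$. There are two kinds of slots.
\begin{itemize}
\item A \emph{ring slot} is the graph of Example~\ref{ex:ring}, with pair $a$ at positions $2a-1$ and $2a$. Independent uniform signs $\xi_a(t)$ decide the order within the pairs: position $2a-1$ holds $a^+$ if $\xi_a(t)=1$, and $a^-$ otherwise.
\item In a \emph{filler slot}, every server has a private job of weight~$2$.
\end{itemize}
Draw $\tau$ uniformly from $\{1,\dots,T\}$, independently of the signs. The input is $\tau$ ring slots followed by $T-\tau$ filler slots. The weights are $\frac{3}{2T}$-small. The plan with value $1/2$ on ring edges and $1$ on filler edges serves all jobs and gives each server load $2$ per slot. So every such instance is balanced, and the plan is feasible with weight $2nT$.

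In a ring slot, we say that the server at position $p$ has \emph{direction} $1$ if it takes job $p$, and direction $-1$ if it takes job $p-1$ (modulo $n$). If both servers of pair $a$ have direction $\eta$, then
\begin{equation}\label{eq:pair}
a^+\text{ gets }2+\eta\,\xi_a(t),\qquad a^-\text{ gets }2-\eta\,\xi_a(t).
\end{equation}

\begin{theorem}\label{thm:lower}
On this distribution, every online algorithm collects expected weight at most $2nT\big(1-\frac{D}{320T}\big)$, while always $\OPT\ge2nT-3n$. Consequently, as $\alpha\to0$, every rounding algorithm for $\alpha$-small weights has loss $\Omega(\alpha^{2/3})$, and every online algorithm has competitive ratio at most $1-\Omega(\alpha^{2/3})$ on balanced instances with $\alpha$-small weights.
\end{theorem}
\begin{IEEEproof}
The bound on $\OPT$ is Lemma~\ref{lem:opt} below. For the online bound it suffices to consider a deterministic algorithm. Its decisions in the first $t$ slots are the same for all $\tau\ge t$, so we study its run on $T$ ring slots. Let $L_i(t)$ be the load of server $i$ after $t$ slots, and let $k_t$ be the number of jobs left unmatched in slot $t$. Define
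\[
Y_t=\sum_i\big(2t-L_i(t)\big)^+,\quad d_a(t)=\frac{L_{a^+}(t)-L_{a^-}(t)}2 .
\]
A filler slot adds at most $2$ to a load, so it cannot reduce a deficit. If $\tau=t$, the final weight is thus at most $2nT-Y_t$. It remains to prove that
\begin{equation}\label{eq:goal}
\overline Y:=\frac1T\sum_{t=1}^T\E Y_t\ \ge\ \frac{D^3}{10}=\frac{nD}{160}.
\end{equation}

The sum $\sum_i(2t-L_i(t))$ is the total weight of the jobs left unmatched up to slot $t$, and each job has weight at least $1$. In particular the sum is nonnegative, so $\sum_i|2t-L_i(t)|\le2Y_t$. Hence
\begin{equation}\label{eq:Y}
k_1+\dots+k_t\le Y_t,\qquad\sum_a|d_a(t)|\le Y_t .
\end{equation}
We use the potential $\Phi_t=\sum_a\phi(d_a(t))$, where
\[
\phi(d)=\begin{cases}d^2/(2D),&|d|\le D,\\ |d|-D/2,&|d|>D.\end{cases}
\]
Then $\Phi_0=Y_0=0$, and $\Phi_t\le Y_t$ by \eqref{eq:Y}. Summing Lemma~\ref{lem:drift} below over the first $t$ slots and using \eqref{eq:Y} gives
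\[
\E Y_t\ \ge\ \E\Phi_t\ \ge\ 2Dt-6D\,\E Y_t-\frac{3T}{D^2}\,\overline Y .
\]
Averaging over $t=1,\dots,T$ yields $(7D+3T/D^2)\overline Y\ge DT$. Since $D\le T/D^2$, this proves \eqref{eq:goal}.

Finally, for small $\alpha$ take $T=\lceil3/(2\alpha)\rceil$ and $D=\lfloor T^{1/3}\rfloor$. The plan can be computed online, so a rounding algorithm has loss at least $D/(320T)=\Omega(\alpha^{2/3})$. Once $D\ge480$, the competitive ratio of any algorithm is at most
\[
\frac{2T-D/160}{2T-3}\le1-\frac{D-480}{320T}=1-\Omega(\alpha^{2/3}).
\]
\end{IEEEproof}

The next lemma says that the potential grows unless the algorithm wastes many jobs or already has a large deficit.

\begin{lemma}\label{lem:drift}
For every $t\le T$,
\[
\E[\Phi_t-\Phi_{t-1}]\ge2D-6D\,\E k_t-\frac{3}{D^2}\,\E Y_{t-1}.
\]
\end{lemma}
\begin{IEEEproof}
Condition on the first $t-1$ slots. Write $d_a=d_a(t-1)$, $Y=Y_{t-1}$, $\xi_a=\xi_a(t)$ and $k=k_t$. The numbers $g_a=\phi'(d_a)$ are now fixed, and $|g_a|=\min\{1,|d_a|/D\}$. By \eqref{eq:Y},
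\begin{equation}\label{eq:g}
\sum_ag_a^2\le Y/D .
\end{equation}

\emph{Structure of the matching.} The slot has as many servers as jobs, so exactly $2k$ vertices of the cycle are unmatched. Deleting them leaves at most $2k$ paths, or the whole cycle if $k=0$. Each of these components is perfectly matched, so all its servers have the same direction. Call pair $a$ \emph{regular} if its two servers and the job $2a-1$ between them are all matched. At most $2k$ pairs are not regular. The two servers of a regular pair lie in one component and have a common direction $\eta_a$. The regular pairs of a component are cyclically consecutive, and at most one component wraps around from pair $n/2$ to pair $1$. So the regular pairs split into at most $2k+1$ disjoint intervals of $\{1,\dots,n/2\}$, with $\eta_a$ constant on each.

\emph{Change of the potential.} By \eqref{eq:pair}, a regular pair has $d_a(t)=d_a+\eta_a\xi_a$. Since $\phi$ is convex, its term in $\Phi$ grows by at least $g_a\eta_a\xi_a$. If $|d_a|\le D-1$, the term grows by exactly $g_a\eta_a\xi_a+1/(2D)$. By \eqref{eq:Y}, at most $Y/(D-1)\le2Y/D$ pairs have $|d_a|>D-1$. For a pair that is not regular, $d_a$ changes by at most $3/2$, and $\phi$ is $1$-Lipschitz. Therefore
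\begin{equation}\label{eq:change}
\Phi_t-\Phi_{t-1}\ge\frac{n/2-2k-2Y/D}{2D}-3k-|V|,
\end{equation}
where $V$ is the sum of $g_a\eta_a\xi_a$ over the regular pairs.

\emph{Bound on $V$.} The intervals and directions may depend on all the signs, so we bound $|V|$ for all choices at once. Let $S_a=\sum_{c\le a}g_c\xi_c$, with $S_0=0$. Mark the index $0$. After marking an index $c$, mark the first $a>c$ with $|S_a-S_c|\ge D$, if there is one. Let $K$ be the number of marks other than $0$. The successive marks, capped at $n/2$, are bounded stopping times of the martingale $S$. The increments of $S$ between them are therefore orthogonal, and \eqref{eq:g} gives
\[
D^2\,\E K\le\E S_{n/2}^2=\sum_ag_a^2\le Y/D .
\]
Each $S_a$ is within $D$ of the value of $S$ at the latest mark up to $a$. From one mark to the next, $S$ changes by at most $D+1\le2D$. So the sum of $g_a\xi_a$ over an interval that contains $h$ marks has absolute value at most $2D+2Dh$. Adding over our disjoint intervals gives $|V|\le2D(2k+1)+2DK$, and thus
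\[
\E|V|\le4D\,\E k+2D+2Y/D^2 .
\]
Insert this in \eqref{eq:change} and use $n=16D^2$ to get
\[
\E[\Phi_t-\Phi_{t-1}]\ge2D-\Big(4D+3+\frac1D\Big)\E k-\frac{3Y}{D^2}.
\]
For $D\ge2$ we have $4D+3+1/D\le6D$. Averaging over the first $t-1$ slots completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:opt}
For every $\tau$ and every choice of the signs, $\OPT\ge2nT-3n$.
\end{lemma}
\begin{IEEEproof}
Offline, the necklace splitting theorem balances all pairs with only $n$ cuts in total. The details are in the Appendix.
\end{IEEEproof}

\begin{corollary}\label{cor:balanced}
On balanced instances with $\alpha$-small weights, the optimal competitive ratio as $\alpha\to0$ is $1-\Theta(\alpha^{2/3})$ for randomized algorithms against an oblivious adversary, and $1-\Theta(\sqrt\alpha)$ for deterministic algorithms.
\end{corollary}
\begin{IEEEproof}
Apply Theorems~\ref{thm:strict} and~\ref{thm:det} to the plan of Lemma~\ref{lem:plan}. Theorem~\ref{thm:lower} and Example~\ref{ex:det} give the matching bounds.
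\end{IEEEproof}

\begin{remark}\label{rem:tradeoff}
The trade-off in Theorem~\ref{thm:tradeoff} is optimal up to constants. Suppose that, for all $\alpha$, an online algorithm satisfies (a) with factor $1-\delta$ and (b) with right side $\Lambda\alpha C_i$, where $\Lambda\ge1$. Take $D=\lceil960\Lambda\rceil$, $T=D^3$ and $\alpha=3/(2T)$, and run the algorithm on the plan above scaled by $1-\Lambda\alpha$. Its output is an allocation, so Theorem~\ref{thm:lower} gives $\delta+\Lambda\alpha\ge D/(320T)$. Since $\Lambda\alpha\le D/(640T)$, we get $\delta\ge1/(640D^2)=\Omega(1/\Lambda^2)$.
\end{remark}

\subsection{Randomized Algorithm for Few Jobs per Slot}
The hard instances use long alternating cycles. When batches are small, paths need not be cut, and the loss is smaller. The case $s=1$ below is $\mathsf{adwords}$ with strict budgets.

\begin{theorem}\label{thm:few}
Suppose that the weights are $\alpha$-small and that every slot has at most $s\ge1$ jobs, where $s$ is known. There is a randomized rounding algorithm with loss
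\[
O\big(\min\{\alpha\sqrt s\,\log(2/\alpha),\ \alpha^{2/3}\}\big).
\]
Every rounding algorithm has loss $\Omega(\min\{\alpha\sqrt s,\alpha^{2/3}\})$.
\end{theorem}
\begin{IEEEproof}
Every component $P$ of $M\triangle M'$ now contains at most $s+1$ servers, so $\|v_P\|_2\le\sqrt{s+1}$. Modify \mergeop{} so that level $b$ has $m+b$ stages, each with a walk of radius $14\sqrt{s+1}$, and edges are discarded only in stage $0$. In \onlinemerge{}, choose $B$ with $2^{-B}\le\frac67\,8^{-m}\min_h\lambda_h$.

As in Lemma~\ref{lem:marginal}, an edge is discarded in a merge at level $b$ with probability at most $8^{-(m+b)}$. These bounds sum to $\frac17\,8^{-m}$, so the factor in Theorem~\ref{thm:tradeoff}(a) becomes $1-8^{-m}$. The right side of (b) becomes
\[
28\sqrt{s+1}\,\alpha C_i\sum_{b\ge1}\frac{m+b}{2^{b}}=28(m+2)\sqrt{s+1}\,\alpha C_i .
\]
Take $m=\lceil\log_8(1/\alpha)\rceil$ and scale the plan as in Theorem~\ref{thm:strict}. This gives the first term of the minimum, and Theorem~\ref{thm:strict} gives the second.

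For the lower bound, let $T=\lceil3/(2\alpha)\rceil$ and $D=\min\{\lfloor\sqrt s/4\rfloor,\lfloor T^{1/3}\rfloor\}$. If $D\ge2$, the instances of Theorem~\ref{thm:lower} have $16D^2\le s$ jobs per slot and force loss $D/(320T)$, as required. Otherwise $s<64$ or $T<8$, and it suffices to show loss $\Omega(\alpha)$. Take one server of capacity $\lceil1/\alpha\rceil+1/2$, and $\lceil1/\alpha\rceil+1$ jobs of weight $1$, one per slot. A plan can fill the server, but every allocation leaves capacity at least $1/2$ unused.
\end{IEEEproof}

\section{Conclusions}
For OBRM with $\alpha$-small weights and an oblivious adversary, the worst-case cost of choosing whole matchings under strict capacities is $\Theta(\alpha^{2/3})$. The upper bound holds edge by edge, so it applies to online GAP with matching constraints and arbitrary nonnegative values. The lower bound shows that the linear loss on parallel servers does not survive eligibility constraints, even on a ring. The sharp constant, the logarithmic gap in Theorem~\ref{thm:few}, and the optimal competitive ratio of OBRM with large weights are not resolved here.

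\section{APPENDIX}
\subsection{Proof of Lemma \ref{lem:opt}}
We use the necklace splitting theorem \cite{GW,AW}. It states that if a row of beads has at most $n$ colors, and each color occurs an even number of times, then the beads can be given signs $\pm1$ so that the signs of each color sum to zero and the sign changes at most $n$ times along the row.

\begin{IEEEproof}
Form a row of beads $(t,a)$, for $t\le\tau$ and $a\le n/2$, in lexicographic order. Give bead $(t,a)$ the color $(a,\xi_a(t))$, so that there are at most $n$ colors. For each color that occurs an odd number of times, append one extra bead of that color. Apply the theorem, and let $\eta_a(t)$ be the sign of bead $(t,a)$. Each pair $a$ accounts for two colors, and each color has at most one extra bead. Hence
\begin{equation}\label{eq:necklace}
\Big|\sum_{t\le\tau}\eta_a(t)\,\xi_a(t)\Big|\le2\qquad\text{for every }a.
\end{equation}

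In ring slot $t$, let both servers of pair $a$ claim the job in direction $\eta_a(t)$. Let every server also claim all its filler jobs. By \eqref{eq:pair} and \eqref{eq:necklace}, the claims of each pair have total weight $4T$, and those of each server have weight at most $2T+2$. All claims together have weight $2nT$. Two repairs turn them into an allocation.

First, a job is claimed twice only if it is the job of weight $1$ between pairs $a$ and $a+1$ (cyclically), with $\eta_a(t)=1$ and $\eta_{a+1}(t)=-1$. If the sign changes $c$ times along the beads of slot $t$, there are $\lceil c/2\rceil\le c$ such jobs in that slot. Withdrawing one claim on each of them costs at most $n$ over all slots.

Second, at most one server of each pair is over capacity, and its excess is at most $2$. Remove jobs from such a server until it fits. The weights are integers between $1$ and $3$, so this costs at most $4$ per pair and at most $2n$ in total. The resulting allocation has weight at least $2nT-3n$.
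\end{IEEEproof}

\end{document}
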